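# Secure Data Reconstruction and Control under Channel Attacks: Algorithms Exponential Only in the Number of Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of recovering a trajectory of an unknown linear time-invariant system when a fixed set of at most $k$ of its $q$ input and output channels is falsified. Exhaustive search succeeds whenever any $2k$ channels are redundant, but it examines $\binom qk$ cases. Its convex relaxations need stronger conditions. We show that the exponential cost can be confined to the number $m$ of inputs. Given one exact, persistently exciting offline trajectory and a noise-free online window longer than twice the system order, a randomized algorithm recovers the true data under the same redundancy condition, in expected time $2^m$ times a polynomial. For controllable systems and sufficiently long windows, a variant tolerates online noise. For fixed $m$, its noise gain is polynomial in the window length, a steering cost, and the optimal gain on a shorter window. Finally, we consider a known strictly proper plant with $k$ attacked sensors. If any controller, however expensive, attains a given gain $\gamma$ at some decay rate, we construct with high probability one that attains gain $(2\gamma)^{O(m)}$ at a rate slower by any fixed factor. It uses $2^m$ times polynomially many operations per step, and its gain does not depend on the plant order, the number of sensors, or $k$.

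## I. Introduction

A cyber-physical system exchanges its signals over communication channels, and an adversary who captures a channel can replace its content. Large installations have many sensors and often far fewer actuators. Their redundancy can expose false data, provided that it can be exploited in reasonable time.

For linear systems with a known model, the required redundancy is well understood. Tolerating $k$ false sensors is equivalent to remaining observable after any $2k$ sensors are removed [2], [3], and similar conditions cover attacked inputs [4], [5]. General methods that reach this threshold rely on combinatorial search or on exponentially large banks of filters [4]–[6]. See [9] for a recent survey.

Mao, Mitra, Sundaram, and Tabuada [7] proved that secure state reconstruction is NP-hard. They also solved it in polynomial time, for known inputs and exact measurements, when each eigenvalue is observable from $2k+1$ individual sensors, and they conjectured intractability otherwise. For scalar sensors, their condition forces every eigenvalue to have geometric multiplicity one. Li and Mo [8] treat such non-derogatory plants with noise. Both works use a decomposition into generalized eigenspaces, whose conditioning can deteriorate exponentially with the order.

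When the model is unknown, a Hankel matrix of recorded data can take its place [10], [11]. Yan, Markovsky, and Lygeros [1] used this representation to reconstruct trajectories with falsified inputs and outputs. Their exhaustive algorithm works under a necessary redundancy condition. Their $\ell_1$ and group LASSO relaxations are fast but can fail under that condition, and their procedure for noisy data has no error bound. Related work treats sensor attacks on known behaviors [13] and control from poisoned offline data [12].

Here we ask whether full resilience, low cost, and robustness to noise are compatible. The starting point is an assumption already made in [1]: a *single* trajectory excites the whole system. This limits the geometric multiplicity of every eigenvalue to $m+1$, whereas the hard instances of [7] have the identity as state matrix. We obtain three results.

1) For exact data and windows longer than twice the order, reconstruction under the condition of [1] takes expected time $2^m$ times a polynomial (Theorem 1). Inputs may be attacked, and controllability is not needed. A deterministic version identifies no model and uses $O(q^{m+2})$ rank tests on the Hankel matrix (Theorem 2).

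2) For controllable systems, exact offline data, and sufficiently long windows, the same exponential factor suffices under online noise (Theorem 3). The error bound involves two intrinsic constants of the behavior and no eigenvalue gaps.

3) For known strictly proper plants under sensor attacks, an efficient controller comes within a power $O(m)$ of the best gain of *any* controller, at a slightly slower decay rate (Theorem 4). No further conditioning assumption is needed. To our knowledge, no such comparison was available even for a single input.

The method selects $m$ or $m+1$ channels and uses Cramer's rule to predict a filtered copy of every channel. A sparse residual certifies the prediction. The main step is to select channels whose filter retains any prescribed signal, with probability of avoiding the attack at least $1/2$ per channel.

Several ingredients are classical. The residuals are parity relations [14]. For static systems, our exact algorithm is a form of information-set decoding [15] or RANSAC [16]. The selection rule modifies volume sampling [17], the row exchanges come from barycentric spanners [18], and the deterministic version resembles repeated medians [19].

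Section II fixes notation. Section III treats exact data, Section IV noisy data, and Section V control. Section VI works through an example, and Section VII concludes.

## II. Preliminaries

Let $\sigma$ be the forward shift. A nonzero linear time-invariant behavior $\mathscr B\subseteq(\mathbb R^q)^{\mathbb N}$ consists, after a permutation of the channels, of the signals $w=(u,y)$ satisfying
$$\sigma\xi=A\xi+Bu,\qquad y=C\xi+Du,$$
with $(C,A)$ observable. Write $m$ for the number of inputs, $n$ for the order, and $\ell\le n$ for the lag. Any $\ell$ consecutive samples determine the state. We call $\mathscr B$ *controllable* if $(A,B)$ satisfies the Kalman rank condition.

A record of length $L$ is stored as an $L\times q$ matrix $w$, whose column $w_j$ is channel $j$. Thus $Fw$ applies a matrix $F$ to every channel. The restriction of $\mathscr B$ to $[1,L]$ is $\mathscr B|_L$. The symbol $\|\cdot\|$ denotes the Euclidean norm of any array, so it is the Frobenius norm for matrices. Running times count operations on real numbers, and "poly" denotes a polynomial of absolute degree.

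Let $w_d\in\mathscr B|_T$ be an offline trajectory free of attacks and noise, and let $\mathscr H$ be its Hankel matrix with $L>\ell$ block rows. The generalized persistency of excitation condition is
$$\operatorname{rank}\mathscr H=mL+n. \tag{1}$$
Under (1), the image of $\mathscr H$ is $\mathscr B|_L$ and determines $\mathscr B$ [11]. A representation $(A,B,C,D)$ then follows by linear algebra in polynomial time. We also use the following standard fact about coprime matrix fractions [20, Ch. 6].

**Lemma 1.** *A controllable behavior with $r\ge1$ inputs and order $n$ equals the image of $M(\sigma)$, for a polynomial matrix $M$ with $r$ columns and degree at most $n$. The columns of $M$ span the graph of the transfer matrix, and $M$ has a polynomial left inverse. Its $r\times r$ minors have no common complex zero, and their largest degree is $n$. Such an $M$ can be computed in polynomial time.*

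## III. Channel-Attacked Scenario

### A. Attack model

Each channel is either *exposed* or *protected*. In [1] all channels are exposed, and this case is allowed throughout Sections III and IV. The adversary changes at most $k\ge1$ exposed channels of a trajectory $\bar w\in\mathscr B|_L$ arbitrarily. We receive $w$ and know $k$.

Let $\|w\|_{(s)}$ be the smallest norm left after deleting at most $s$ exposed channels of $w$. It is computed by sorting, and it satisfies
$$\|v+v'\|_{(2k)}\le\|v\|_{(k)}+\|v'\|_{(k)}. \tag{2}$$

**Condition 1.** No nonzero element of $\mathscr B|_L$ is supported on at most $2k$ exposed channels.

Under (1), this says that deleting the rows of such channels does not lower the rank of $\mathscr H$, which is the channel condition of [1]. It is equivalent to finiteness of
$$\kappa_L=\sup_{0\ne v\in\mathscr B|_L}\frac{\|v\|}{\|v\|_{(2k)}}.$$

A decoder $w\mapsto\hat w$ has *gain* $\Gamma$ on a subspace $V$ if
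$$\|\hat w-\bar w\|\le\Gamma\,\|w-\bar w\|_{(k)}\qquad\text{for all }w\text{ and all }\bar w\in V. \tag{3}$$
The error is then at most $\Gamma$ times the noise on the honest channels, whatever the size of the attack.

By (2), exhaustive minimization of $\|w-v\|_{(k)}$ over $v\in\mathscr B|_L$ has gain $2\kappa_L$. No decoder has gain below $\kappa_L$. Indeed, given $v\in\mathscr B|_L$, split the channels deleted in $\|v\|_{(2k)}$ into two sets of size at most $k$. Let $w$ equal $v$ on the first set and zero elsewhere. Then (3) with $\bar w=0$ forces $\hat w=0$, and (3) with $\bar w=v$ gives $\|v\|\le\Gamma\|v\|_{(2k)}$.

### B. Determinantal filters

For a tuple $I=(i_1,\dots,i_r)\in[q]^r$, let $I[a\to j]$ be the tuple with $i_a$ replaced by $j$. For a $q\times r$ matrix $M$ over a commutative ring, let $M_I$ have the rows listed in $I$, and put $d_I=\det M_I$. Cramer's rule gives
$$\big(d_{I[a\to j]}\big)_{j,a}=M\operatorname{adj}(M_I),\qquad M\operatorname{adj}(M_I)\,M_I=d_I\,M. \tag{4}$$
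If $w=M(\sigma)v$, the channels in $I$ therefore determine $d_I(\sigma)w$. The next definition isolates the properties we need.

**Definition 1 (Filter family).** Given matrices $F_I\in\mathbb R^{L'\times L}$ for $I\in[q]^r$, define the prediction and the residual by
$$P_I(w)_j=\sum_{a=1}^rF_{I[a\to j]}\,w_{i_a},\qquad R_I(w)=F_Iw-P_I(w).$$
Let $0<\beta\le1\le\kappa$. The matrices form an $(r,\beta,\kappa)$-*family* for a subspace $V\subseteq\mathbb R^{L\times q}$ if there is a subspace $V'\subseteq\mathbb R^{L'\times q}$ such that:

- **(F1)** $(F_{I[a\to j]}\,x)_{j\in[q]}\in V'$ for all $I$, $a$, and $x\in\mathbb R^L$.
- **(F2)** $R_I(v)=0$ for all $I$ and $v\in V$.
- **(F3)** $\beta^2\|x\|^2\le\sum_I\|F_Ix\|^2\le\|x\|^2$ for all $x\in\mathbb R^L$.
- **(F4)** $\|v\|\le\kappa\|v\|_{(2k)}$ for all $v\in V'$.

The family is *determinantal* if $F_I=\mathcal T(\det M_I)$ for a given polynomial matrix $M$ and a given linear map $\mathcal T$. Only $M$ and $\mathcal T$ are stored.

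**Lemma 2.** *Assume (1), Condition 1, and $L>2n$. If $\mathscr B$ is controllable, set $r=m$. Otherwise, append one protected channel that is identically zero and set $r=m+1$. A determinantal $(r,\beta,\kappa)$-family for $\mathscr B|_L$, with some $\beta>0$ and $\kappa<\infty$, can be computed from $w_d$ in polynomial time.*

*Proof.* Let $b$ be the initial state of $w_d$. All states of $w_d$ lie in the reachable space of $(A,[B\ b])$. Each column of $\mathscr H$ is a fixed linear function of such a state and $L$ input samples. Hence (1) implies that $(A,[B\ b])$ is controllable.

If $\mathscr B$ is not controllable, add the term $bu_0$ to the state equation and regard $u_0$ as the new protected channel. In either case we obtain a controllable behavior $\mathscr B^+$ with $r$ inputs and order $n$. Setting the new channel, if any, to zero gives back $\mathscr B$.

Take $M$ from Lemma 1 for $\mathscr B^+$ and define
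$$F_Ix=c\,\big(d_I(\sigma)x\big)\big|_{L-n},\qquad V'=\mathscr B^+|_{L-n},$$
where $c>0$ is small enough for the upper bound in (F3). The identities (4) give (F1) and (F2).

For the lower bound in (F3), choose a minor $d$ of degree $n$. The minors have no common zero, so some real linear combination $d'$ of them is coprime to $d$. Every polynomial $h$ of degree below $L$ equals $h_1d+h_2d'$ with $\deg h_2<n$. Since $L>2n$, both $h_1$ and $h_2$ have degree below $L-n$. If all $F_Ix$ vanish, then $(h(\sigma)x)(1)=0$ for every such $h$, and so $x=0$. Thus $\beta>0$.

For (F4), fix a set $K$ of at most $2k$ exposed channels. Let $X_t$ be the subspace of states from which $\mathscr B$ has a trajectory of length $t$ supported on $K$. These subspaces decrease, and $X_{t+1}$ is determined by $X_t$. Therefore $X_n=X_L$. Condition 1 and observability give $X_L=\{0\}$.

An element of $V'$ supported on $K$ belongs to $\mathscr B|_{L-n}$. Its initial state lies in $X_n$ and is thus zero. Prepending $n$ zero samples gives an element of $\mathscr B|_L$ supported on $K$, which must vanish. Hence $\kappa<\infty$. ∎

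### C. A randomized algorithm

Fix $x\ne0$. For a tuple $J$ of length at most $r$, define
$$E(J)=\sum_{I\text{ beginning with }J}\|F_Ix\|^2.$$
If $J$ is shorter than $r$, let $E'(J)$ be the smallest value of $\sum_{i\notin K}E(Ji)$ over sets $K$ of at most $2k$ exposed channels.

We draw a tuple one entry at a time. Given the entries $J$ drawn so far, the next entry is $i$ with probability proportional to
$$b_i=\begin{cases}\min\{E(Ji)/E'(J),\ 1/(2k)\},& i\text{ exposed},\\ E(Ji)/E'(J),& i\text{ protected}.\end{cases} \tag{5}$$
Denote the resulting distribution on $[q]^r$ by $\pi_x$. The ratio favors filters that retain $x$, and the cap prevents any $k$ exposed channels from dominating.

**Algorithm 1 (Exact reconstruction).** *Input:* $w_d$, $w$, $k$.

1. Construct the family of Lemma 2 and set $Z=\mathbb R^L$.
2. While $Z\ne\{0\}$, choose a nonzero $x\in Z$ and draw $I$ from $\pi_x$. If $\|R_I(w)\|_{(k)}=0$, accept $I$ and replace $Z$ by $Z\cap\ker F_I$.
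3. Return the solution $\hat w$ of the equations $F_I\hat w=P_I(w)$ for the accepted tuples.

### D. Performance analysis

**Lemma 3.** *For every $(r,\beta,\kappa)$-family and every $x\ne0$, the distribution $\pi_x$ is well defined and has the following properties.*

1) *A draw avoids any given set of at most $k$ exposed channels with probability at least $2^{-r}$.*

2) *For every $I$,*
$$\pi_x(I)\le\frac{\kappa^{2r}\|F_Ix\|^2}{\beta^2\|x\|^2}. \tag{6}$$

3) *For a determinantal family, a draw takes polynomial time.*

*Proof.* Fix $J$ and a set $K$ attaining $E'(J)$. For each suffix $J'$, the record $(F_{JiJ'}x)_i$ lies in $V'$ by (F1). By (F4),
$$\sum_i\|F_{JiJ'}x\|^2\le\kappa^2\sum_{i\notin K}\|F_{JiJ'}x\|^2.$$
Summing over $J'$ gives
$$E(J)\le\kappa^2E'(J). \tag{7}$$
Since $E(\emptyset)\ge\beta^2\|x\|^2$, both $E$ and $E'$ stay positive along every draw.

Next, $\sum_ib_i\ge1$. This is immediate if at least $2k$ caps are active. Otherwise the uncapped terms alone sum to at least one, by the definition of $E'(J)$.

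The conditional probability of $i$ is therefore at most $b_i$. Any $k$ exposed channels have total conditional probability at most $1/2$, which proves 1). By (7), we also have $b_i\le\kappa^2E(Ji)/E(J)$. The product of these bounds telescopes to (6).

For 3), note that $\|F_Ix\|^2$ is a known quadratic form in the coefficients of $d_I$. It suffices to compute $\sum d_I(z)d_I(\zeta)$ over the tuples $I$ beginning with $J$. This sum is zero if $J$ repeats an entry. If $J$ has $a$ distinct entries, the Cauchy–Binet formula shows that the sum is $(r-a)!$ times the coefficient of $s^a$ in
$$\det\!\big(M(z)^\top M(\zeta)+s\,M_J(z)^\top M_J(\zeta)\big).$$
This polynomial in three variables is computed by interpolation. ∎

The next lemma applies to every tuple, including those that contain attacked channels.

**Lemma 4.** *For every $(r,\beta,\kappa)$-family for $V$, all $\bar w\in V$, and all $w$ and $I$,*
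$$\|P_I(w)-F_I\bar w\|\le\kappa\big(\|F_I\|\,\|w-\bar w\|_{(k)}+\|R_I(w)\|_{(k)}\big). \tag{8}$$

*Proof.* By (F2),
$$P_I(w)-F_I\bar w=P_I(w-\bar w)=F_I(w-\bar w)-R_I(w).$$
The middle expression lies in $V'$ by (F1). Apply (F4), and then apply (2) to the last expression. ∎

**Theorem 1.** *Assume (1), Condition 1, and $L>2n$. Let $w$ differ from $\bar w\in\mathscr B|_L$ on at most $k$ exposed channels. Then Algorithm 1 stops with probability one and returns $\bar w$. It makes at most $2^{m+1}L$ draws in expectation, and its expected running time is $2^m\operatorname{poly}(q,T)$.*

*Proof.* Put $e=w-\bar w$. If $I$ avoids the attacked channels, then $P_I(e)=0$, so $R_I(w)=F_Ie$ and $I$ is accepted. By Lemma 3, each draw is accepted with probability at least $2^{-r}\ge2^{-m-1}$.

By (6), every drawn tuple has $F_Ix\ne0$. Each acceptance thus lowers $\dim Z$, and there are at most $L$ acceptances. By (8), every accepted tuple satisfies $P_I(w)=F_I\bar w$. Once $Z=\{0\}$, these equations have $\bar w$ as their only solution. ∎

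The factor $2^m$ cannot be improved by methods that only test subsets of channels. A *consistency test* reports whether $w$ agrees with some trajectory on a chosen set of channels.

**Proposition 1.** *For each $m\ge2$, there is a static system with $m$ inputs and $q=m^2$ exposed channels that satisfies Condition 1 for $k=(q-m)/2$ and has the following property. Any algorithm that accesses $w$ only through consistency tests, and finds the attacked set with probability at least $1/2$ for every attack, needs at least $2^{m-3}$ tests in the worst case.*

*Proof.* Take $L=1$, and let the samples be the evaluations of polynomials of degree below $m$ at $q$ distinct points. A nonzero sample has at least $2k+1$ nonzero entries.

Attack a uniformly random $k$-set $K$ with generic values. A test on $J$ then passes exactly when $|J|\le m$ or $J\cap K=\emptyset$. For a fixed $J$ with $|J|>m$, this has probability at most $(1-k/q)^{m+1}\le2^{1-m}$.

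Fix the algorithm's random choices and follow the execution in which all tests with $|J|>m$ fail. With $N$ tests, the actual execution differs from this one with probability at most $2^{1-m}N$. The output of this execution equals $K$ with probability at most $\binom qk^{-1}\le1/4$. Hence $2^{1-m}N\ge1/4$. ∎

**Remark 1.** The offline data serve only to obtain a model, so Theorem 1 also applies to the problem of [7]. Suppose the sensors are scalar, $(C,A)$ stays observable after any $2k$ of them are removed, and all geometric multiplicities of $A$ are at most $m$. A generic $B$ with $m$ columns makes $(A,B)$ controllable. Declare these inputs protected and zero. The state is then recovered from $2n+1$ samples in expected time $2^m$ times a polynomial. For $m\ge2$, this includes systems that fail the eigenvalue condition of [7].

### E. A direct deterministic algorithm

Algorithm 1 computes a model from the data. For fixed $m$, rank tests on $\mathscr H$ are enough.

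Call a set $S$ of exposed channels *$0$-refuted* if the consistency test fails on $S$ together with the protected channels. Under (1), this is a rank test on the corresponding rows of $\mathscr H$. Call $S$ *$(a+1)$-refuted* if it is $a$-refuted, or if $S\cup\{i\}$ is $a$-refuted for more than $k$ exposed channels $i$.

**Theorem 2.** *Under the assumptions of Theorem 1, an exposed channel $j$ satisfies $w_j\ne\bar w_j$ if and only if $\{j\}$ is $(m+1)$-refuted. Thus $O(q^{m+2})$ rank tests and one linear system recover $\bar w$.*

*Proof.* Let $K$ be the set of falsified channels. By induction on $a$, no set disjoint from $K$ is $a$-refuted.

Now let $j\in K$ and $x=w_j-\bar w_j$, and use the family of Lemma 2. For a tuple $J$, let $S(J)$ consist of $j$ and the exposed entries of $J$. We claim that $S(J)$ is $(r-|J|)$-refuted whenever $J$ avoids $K$ and $E(J)>0$. The proof is by downward induction on $|J|$.

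Let $|J|=r$. If the test passed, some $v\in\mathscr B|_L$ would vanish on the channels of $J$ and satisfy $v_j=x$. Then (F2) would give $F_Jx=0$, contrary to $E(J)>0$.

Let $|J|<r$. By (7), $E'(J)>0$. If $E(Ji)>0$ for a protected $i$, the claim follows because $S(Ji)=S(J)$. Otherwise $E(Ji)>0$ for at least $2k+1$ exposed channels. More than $k$ of them lie outside $K$, and the claim follows again.

Taking $J=\emptyset$ shows that $\{j\}$ is $r$-refuted, hence $(m+1)$-refuted. Only sets of at most $m+2$ exposed channels are tested. By Condition 1, the channels outside $K$ determine $\bar w$. ∎

## IV. Extension to Noisy Data

### A. A robust algorithm

Under noise, we keep the tuple with the smallest normalized residual. We also need the accepted equations to be well conditioned. Given an $(r,\beta,\kappa)$-family and $\delta\in(0,1)$, set
$$W=\frac{2(r+1)\sqrt L\,(\sqrt2\kappa)^r}{\beta},\qquad N=\Big\lceil2^{r+1}\big(L\ln(5W\sqrt L)+3q+\ln\tfrac1\delta\big)\Big\rceil.$$

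Draw $N$ independent uniform seeds from $[0,1)^r$ once, offline. For any $x\ne0$, inverse transform sampling turns each seed into a tuple with distribution $\pi_x$.

For a unit vector $x$, let $\tilde x$ be obtained by rounding each entry to the nearest multiple of $1/(2W\sqrt L)$ and normalizing. Then $\|x-\tilde x\|\le1/(2W)$, and $\tilde x$ takes at most $(5W\sqrt L)^L$ values.

A *query at $x$* uses the seeds to generate $N$ tuples from $\pi_{\tilde x}$. A tuple is *eligible* if $\|F_I\|\le W\|F_I\tilde x\|$. Among the eligible tuples, the query selects one minimizing $\|R_I(w)\|_{(k)}/\|F_I\tilde x\|$, and returns the row vectors
$$g=\frac{(F_I\tilde x)^\top F_I}{\|F_I\tilde x\|^2},\qquad s=\frac{(F_I\tilde x)^\top P_I(w)}{\|F_I\tilde x\|^2}.$$
If no tuple is eligible, the algorithm stops and outputs zero.

**Algorithm 2 (Robust reconstruction).** *Input:* the family, the seeds, $w$, $k$.

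1. For $a=1,\dots,L$, query at a unit vector orthogonal to the rows of $G$ obtained so far. Store $g$ and $s$ as row $a$ of matrices $G$ and $Y$.
2. While some column $x_a$ of $G^{-1}$ has norm above $4$, query at $x_a/\|x_a\|$ and replace row $a$ of $G$ and $Y$.
3. Return $\hat w=G^{-1}Y$.

### B. Performance analysis

**Lemma 5.** *For any $(r,\beta,\kappa)$-family for $V$, with probability at least $1-\delta$ over the seeds, Algorithm 2 has gain*
$$\Gamma=16(r+1)\,2^{r/2}L^{3/2}\kappa^{r+1}/\beta \tag{9}$$
*on $V$. It makes at most $L+L\log_2(2W)$ queries.*

The guarantee holds for all records simultaneously, so the adversary may know the seeds. The algorithm does not need the noise level.

*Proof.* **Good seeds.** Let $h\in\mathbb Z_{\ge0}^q$ satisfy $\sum_ih_i\le2q$, and define
$$\psi_h(I)=\|F_I\|+\sum_{a=1}^r\Big(\frac{h_{i_a}}q\sum_j\|F_{I[a\to j]}\|^2\Big)^{1/2}.$$
By (F3), $\sum_I\|F_I\|^2\le L$. For each of the $r+1$ terms of $\psi_h$, the sum of squares over $I$ is thus at most $2L$. Hence $\sum_I\psi_h(I)^2\le2L(r+1)^2$.

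By (6) and Markov's inequality, a draw from $\pi_{\tilde x}$ violates
$$\psi_h(I)\le W\|F_I\tilde x\| \tag{10}$$
with probability at most $2L(r+1)^2\kappa^{2r}/(\beta W)^2=2^{-r-1}$.

Let $K$ be a set of at most $k$ exposed channels. By Lemma 3, a draw both avoids $K$ and satisfies (10) with probability at least $2^{-r-1}$. There are at most $(5W\sqrt L)^L\,2^q\,8^q$ triples $(\tilde x,K,h)$. By a union bound, with probability at least $1-\delta$, every triple has such a draw among the $N$ seeds. Assume this from now on.

**Accuracy of a query.** Fix $w$ and $\bar w\in V$. Write $w-\bar w=e+\eta$, where $e$ is supported on a set $K$ as above and $\|\eta\|=\epsilon:=\|w-\bar w\|_{(k)}$. Take $h_i=\lceil q\|\eta_i\|^2/\epsilon^2\rceil$, or $h=0$ if $\epsilon=0$.

A tuple that avoids $K$ and satisfies (10) is eligible. For this tuple, $R_I(w)=F_Ie+R_I(\eta)$, so
$$\|R_I(w)\|_{(k)}\le\|R_I(\eta)\|\le\psi_h(I)\,\epsilon\le W\epsilon\,\|F_I\tilde x\|.$$
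The selected tuple therefore also has normalized residual at most $W\epsilon$. Its eligibility, (8), and $g\tilde x=1$ give
$$\|g\|\le W,\qquad gx\ge\tfrac12,\qquad\|s-g\bar w\|\le2\kappa W\epsilon. \tag{11}$$

**Termination and error.** In Step 1, each row has distance at least $1/2$ from the span of the earlier rows. Hence $|\det G|\ge2^{-L}$. Each replacement multiplies the determinant by $gx_a>2$, while Hadamard's inequality gives $|\det G|\le W^L$. This bounds the number of queries.

At termination, with $g_a$ and $s_a$ the rows of $G$ and $Y$,
$$\hat w-\bar w=\sum_{a=1}^Lx_a\,(s_a-g_a\bar w).$$
By (11), the norm of this sum is at most $8L\kappa W\epsilon=\Gamma\epsilon$. ∎

Lemmas 2 and 5 already give a finite gain under the assumptions on the system in Theorem 1. However, $\beta$ may be very small for that family. For controllable systems we construct a family with an explicit bound.

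Extend the time axis to $\mathbb Z$ and fix $\tau>\ell$. The *steering cost* $\chi$ is the least number such that every $v\in\mathscr B|_\tau$ extends to a trajectory supported in $[1-\tau,2\tau]$ of norm at most $\chi\|v\|$. It is finite whenever $\mathscr B$ is controllable and $\tau>n$. Neither $\chi$ nor $\kappa_\tau$ depends on state coordinates.

**Theorem 3.** *Let $\mathscr B$ be controllable. Assume $\tau>\ell$, $\chi<\infty$, $L\ge8m\tau$, and (1), and let a finite bound $\kappa\ge\kappa_\tau$ be given. From $w_d$ one can construct a decoder that, with probability at least $1-\delta$, has gain*
$$32(m+1)\,L^{3/2}\,\kappa^{m+1}\,(18\chi^2\tau^2)^m$$
*on $\mathscr B|_L$. Construction and decoding take time $2^m\operatorname{poly}\big(q,T,\log(\kappa\chi/\delta)\big)$.*

*Proof.* **Two projections onto the behavior.** Let $s$ be a finitely supported signal with $q$ channels. For each $t$, project its samples on $[t-\tau+1,t]$ orthogonally onto $\mathscr B|_\tau$. Let $v_t$ be the minimum-norm extension of the result to a trajectory supported in $[t-2\tau+1,t+\tau]$. Let $O_t$ be the orthogonal projector onto the trajectories supported in $[t,t+\tau]$, and define
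$$\Pi_-s=\sum_tO_t(v_t-v_{t-1}).$$
This map is linear and shift invariant, and its values are trajectories. Its symbol $\Pi_-(z)$ is a polynomial in $z^{-1}$ of degree at most $2\tau$.

Each time lies in at most $\tau+1$ of the supports of the summands. Also, $\sum_t\|v_t\|^2\le\chi^2\tau\|s\|^2$. The operator norm of $\Pi_-$ is therefore at most
$$2\chi\sqrt{\tau(\tau+1)}\le\mu:=3\chi\tau.$$

Suppose $s$ is a trajectory. Then $v_t-v_{t-1}$ vanishes on the $\tau-1\ge\ell$ samples before $t$, so its state at time $t$ is zero. Its part from time $t$ onward is thus a trajectory, and $O_t$ returns exactly that part. Consequently,
$$(\Pi_-s)(t_0)=\sum_{t\le t_0}(v_t-v_{t-1})(t_0)=v_{t_0}(t_0)=s(t_0).$$

The part of a trajectory before a zero state is also a trajectory, so the construction can be reversed in time. This gives $\Pi_+$ with the same properties, except that its symbol is a polynomial in $z$.

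**The family.** Take $M$ from Lemma 1. The columns of $\Pi_\pm$ lie in the graph of the transfer matrix, and $\Pi_\pm M=M$. Thus $\Pi_\pm=MQ_\pm$ with $Q_\pm M=I_m$. Since $M$ has a polynomial left inverse, $Q_+$ and $z^{2\tau}Q_-$ are polynomial.

Let $d$ and $f_\pm$ be the vectors of maximal minors of $M$ and $Q_\pm$, indexed by $m$-element sets. The matrix of $m\times m$ minors of $\Pi_\pm$ is $df_\pm^\top$. Its entries have degree at most $\Delta=2m\tau$ in $z^{\pm1}$. By Cauchy–Binet and the norm bound,
$$f_\pm^\top d=1,\qquad\|d(z)\|\,\|f_\pm(z)\|\le\mu^m\quad\text{for }|z|=1. \tag{12}$$

Stack $f_+$ and $z^\Delta f_-$ into one polynomial vector $f$, and set
$$F_Ix=\frac{1}{\mu^m\sqrt{2\,m!}}\,\big((f\,d_I)(\sigma)x\big)\big|_{L-\Delta},$$
with the outputs of the entries of $f$ stacked. Let $V'$ consist of the corresponding stacks of elements of $\mathscr B|_{L-\Delta}$.

Properties (F1) and (F2) follow from (4). The interval $[1,L-\Delta]$ can be covered by subintervals of length $\tau$ with each time covered at most twice. Hence (F4) holds with constant $\sqrt2\kappa$. The upper bound in (F3) follows from (12) and Parseval's identity.

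For the lower bound, square the first identity in (12):
$$1=\sum_{S,S'}\big(f_{\pm,S}\,d_{S'}\big)\big(f_{\pm,S'}\,d_S\big).$$
Up to the normalization and the shift by $\Delta$, the second factors are the filters of our family. The first factors form a row of filters with gain at most $\mu^m$ and degree at most $\Delta$ in $z^{\pm1}$.

With the plus sign, this row recovers $x$ on $[1,L-2\Delta]$ from the available outputs. With the minus sign, it recovers $x$ on $[2\Delta+1,L]$. These intervals cover $[1,L]$ because $L\ge4\Delta$. Therefore
$$\|x\|^2\le2\mu^{4m}\sum_I\|F_Ix\|^2.$$
We have an $\big(m,\ (\sqrt2\mu^{2m})^{-1},\ \sqrt2\kappa\big)$-family, and (9) gives the stated gain.

**Computation.** The matrices $\Pi_\pm$ and $Q_\pm$ are obtained by linear algebra. The long vector $f$ need not be formed. Write $f(z)=\Theta\,(1,z,\dots,z^\Delta)^\top$. Then $\Theta^\top\Theta$ is the coefficient matrix of
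$$\det\big(Q_+(z)Q_+(\zeta)^\top\big)+(z\zeta)^\Delta\det\big(Q_-(z)Q_-(\zeta)^\top\big).$$
Replace $\Theta$ by a square factor $\Theta'$ with $\Theta'^\top\Theta'=\Theta^\top\Theta$. The new entries of $f$ are linear combinations of the old ones, and every $\|F_Ix\|$ is unchanged. The resulting family is determinantal, has polynomial size, and satisfies (F1)–(F4) with the same constants. Lemmas 3 and 5 give the running time. ∎

## V. Secure Control

Reconstruction is meant to protect a feedback loop [1]. Without noise, sufficiently fast stabilization under sensor attacks is possible only if the state can be reconstructed [2]. We now show that the mere existence of a good controller supplies all the conditioning that Algorithm 2 needs.

### A. Closed-loop model

Consider a known plant with $m\ge1$ inputs and $q-m$ scalar sensors,
$$\xi(t+1)=A\xi(t)+Bu(t),\qquad y(t)=C\xi(t),\qquad\xi(0)=0.$$
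The model may have been obtained from offline data satisfying (1). The command $u_c$ and the readings $y_r$ satisfy
$$u=u_c+\eta_u,\qquad y_r=y+\eta_y+e.$$
Here $\eta=(\eta_u,\eta_y)$ is noise, and $e$ is an arbitrary signal supported on a fixed set of at most $k$ sensors. Thus the inputs are protected and the sensors are exposed.

A *controller* is any sequence of maps $(y_r(0),\dots,y_r(t))\mapsto u_c(t)$. It may be nonlinear and time varying, and its cost is unrestricted. It has *gain $\gamma$ at rate $\alpha>0$* if, for all $\eta$ and all such $e$,
$$\sum_{t\ge0}\alpha^{-2t}\|(u(t),y(t))\|^2\le\gamma^2\sum_{t\ge0}\alpha^{-2t}\|\eta(t)\|^2. \tag{13}$$
For $\alpha=1$, this is the closed-loop $\ell_2$ gain, required uniformly over attacks.

### B. A finite-memory controller

Multiply all signals by $\alpha^{-t}$. This replaces $(A,B)$ by $(A/\alpha,B/\alpha)$ and the rate by one. Let $\lambda$ denote the unit delay.

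The scaled plant has a normalized right coprime factorization [21]. That is, its transfer matrix is $M_yM_u^{-1}$, where $M=\begin{bmatrix}M_u\\M_y\end{bmatrix}$ is rational, $M^*M=I_m$ on the unit circle, and both $M$ and some left inverse of $M$ have no poles in $|\lambda|\le1$.

Write $M_u=\sum_{s\ge0}U_s\lambda^s$. Strict properness gives $M_y(0)=0$, so $U_0$ is invertible. Every trajectory from rest is therefore $(u,y)=Mv$ for a unique signal $v$, which depends causally on $u$. If the trajectory is square summable, then so is $v$, and the two have equal norms.

Let $M^{[L]}$ be convolution by $M$ on $L$ samples starting from rest, and let $V$ be its image. Define
$$F_Ix=(m!)^{-1/2}\,(\det M_I)\,x\bmod\lambda^L. \tag{14}$$

**Algorithm 3 (Secure controller).** At time $t$, with signals at negative times taken as zero:

1. Apply Algorithm 2 with the family (14) to the record $(u_c,y_r)$ on $[t-L,t-1]$, obtaining $\hat w$.
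2. Compute the least-squares solution $\hat v$ of $M^{[L]}\hat v=\hat w$.
3. Apply $u_c(t)=\sum_{s=1}^LU_s\,\hat v(t-s)$.

We multiply the scaled record by $\alpha^t$ before decoding and undo this afterward. This preserves (3) and makes the controller time invariant in the original variables.

### C. Performance analysis

**Lemma 6.** *Suppose some controller has gain $\gamma$ at rate $\alpha$. Then, for every $L$ and $v$,*
$$\|M^{[L]}v\|\le\|v\|\le\gamma\,\|M^{[L]}v\|_{(2k)}. \tag{15}$$
*Moreover, (14) is a determinantal $(m,\gamma^{-m},\gamma)$-family for $V$.*

*Proof.* The first inequality holds because $M$ is an isometry. For the second, write $M^{[L]}v=(\bar u,\bar y)$. Split the sensors deleted in its trimmed norm into disjoint sets $K_1,K_2$ of size at most $k$, and let $S$ contain the other sensors. Write $\bar y=\bar y_{K_1}+\bar y_{K_2}+\bar y_S$ accordingly. In both experiments below, noise and attack vanish after time $L-1$.

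First take $\eta=0$ and $e=\bar y_{K_1}$. By (13), $u=y=0$. So the controller answers the readings $\bar y_{K_1}$ with zero commands.

Next take $\eta_u=\bar u$, $\eta_y=-\bar y_S$, and $e=-\bar y_{K_2}$. By induction on $t<L$, the readings are again $\bar y_{K_1}$, the commands are zero, and the plant follows $(\bar u,\bar y)$. The whole trajectory is $Mv'$ for an extension $v'$ of $v$. Hence
$$\|v\|\le\|v'\|=\|Mv'\|\le\gamma\|\eta\|=\gamma\|M^{[L]}v\|_{(2k)}.$$

Now take $V'=V$. The identities (4) over the ring $\mathbb R[\lambda]/(\lambda^L)$ give (F1) and (F2), and (15) gives (F4). By Cauchy–Binet, $\sum_I|\det M_I|^2=m!$ on the unit circle. This proves the upper bound in (F3).

For the lower bound, form an array of scalar signals indexed by $[m]^m$. Its entry is $\operatorname{sgn}(a)\,x$ if $a$ is a permutation and zero otherwise, so its norm is $\sqrt{m!}\,\|x\|$. Apply $M^{[L]}$ along each of the $m$ indices in turn. By (15), each application reduces the norm by a factor of at most $\gamma$. The final array is $(\sqrt{m!}\,F_Ix)_I$, which proves (F3) with $\beta=\gamma^{-m}$.

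Only the first $L$ coefficients of $M$ enter (14), so the family is determinantal. ∎

**Theorem 4.** *For the plant of Section V-A, suppose some controller has gain $\gamma$ at rate $\alpha$, where $\gamma$ and $\alpha$ are given. Let $\theta,\delta\in(0,1)$. Let $L$ be the least positive integer with $\theta^L\gamma'\le1$, where*
$$\gamma'=\frac{64(m+1)\,2^{m/2}\,L^{3/2}\,\gamma^{2m+3}}{\sqrt{1-\theta^2}}.$$
*With probability at least $1-\delta$ over the offline seeds, Algorithm 3 has gain $\gamma'$ at rate $\alpha/\theta$. Each step takes $2^m\operatorname{poly}\big(q,L,\log(\gamma/\delta)\big)$ operations. With absolute implied constants,*
$$L=O\!\left(\frac{m\log(2\gamma)+\log\frac1{1-\theta}}{1-\theta}\right),\qquad\gamma'\le\frac{(2\gamma)^{O(m)}}{(1-\theta)^3}.$$

*Proof.* By Lemmas 5 and 6, with probability at least $1-\delta$ the decoder has gain
$$\Gamma=16(m+1)2^{m/2}L^{3/2}\gamma^{2m+1}$$
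on $V$. Assume this. Write the scaled closed-loop trajectory as $Mv$, and put
$$\epsilon_t=\|\eta|_{[0,t]}\|+\|v|_{[0,t-L-1]}\|.$$

The record decoded at time $t$ is the sum of $M^{[L]}(v|_{[t-L,t-1]})$, the response to earlier values of $v$, the noise $(-\eta_u,\eta_y)$, and the attack. The second and third terms together have norm at most $\epsilon_t$. By (3) and (15),
$$\|\hat v-v|_{[t-L,t-1]}\|\le\gamma\Gamma\epsilon_t.$$

Since $u(t)=\sum_{s\ge0}U_sv(t-s)=u_c(t)+\eta_u(t)$, we have
$$U_0v(t)=\eta_u(t)+\sum_{s=1}^LU_s(\hat v-v)(t-s)-\sum_{s>L}U_sv(t-s).$$
The block row $[U_0\ U_1\ \cdots]$ has operator norm at most one. By (15) for a single sample, $U_0^{-1}$ has operator norm at most $\gamma$. Thus
$$\|v(t)\|\le\gamma(1+\gamma\Gamma)\epsilon_t\le2\gamma^2\Gamma\epsilon_t. \tag{16}$$

Fix a horizon $t_1$, and write $|s|_\theta^2=\sum_{t\le t_1}\theta^{2t}\|s(t)\|^2$. Take this weighted norm in (16) and sum the geometric series. This yields
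$$|v|_\theta\le\frac{2\gamma^2\Gamma}{\sqrt{1-\theta^2}}\big(|\eta|_\theta+\theta^L|v|_\theta\big)\le\frac{\gamma'}2|\eta|_\theta+\frac12|v|_\theta.$$
Hence $|v|_\theta\le\gamma'|\eta|_\theta$.

By the maximum principle, $M(\theta\lambda)$ is contractive on the unit disc, so $|Mv|_\theta\le|v|_\theta$. Letting $t_1\to\infty$ and undoing the scaling proves (13) with gain $\gamma'$ and rate $\alpha/\theta$.

The cost follows from Lemmas 3 and 5. The estimates for $L$ and $\gamma'$ follow from $\theta^L\le e^{-(1-\theta)L}$ and $\gamma\ge1$. ∎

**Remark 2.** For a single input and fixed $\theta$, the controller stores $O(\log2\gamma)$ samples and has gain $O(\gamma^5\log^{3/2}2\gamma)$. These bounds hold for every order, every number of sensors, and every $k$ for which gain $\gamma$ is attainable.

## VI. A Worked Example

We trace Algorithm 1 by hand. Consider the integrator $\xi(t+1)=\xi(t)+u(t)$ with exposed channels $(u,\ \xi+u,\ 2\xi+u,\ \xi)$. Then $M(z)=(z-1,\ z,\ z+1,\ 1)^\top$, and Condition 1 holds for $k=1$. Take $L=3$ and omit the constant $c$, which does not affect the algorithm. Suppose we receive
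$$w_1=(1,2,-1),\quad w_2=(2,4,3),\quad w_3=(3,6,7),\quad w_4=(6,7,9),$$
where the fourth channel has been shifted by $5$.

If channel 1 is drawn first, the residual is zero and the draw is accepted. It supplies the first differences of all channels. The space $Z$ of undetermined signals now consists of the constants.

For $x=(1,1,1)$, the values $E(i)$ are proportional to $(0,1,4,1)$, and (5) selects uniformly among channels 2, 3, and 4. Channel 4 leaves residuals $(-5,-5)$ and $(-10,-10)$ on channels 2 and 3, so it is rejected. Channel 2 leaves only the residual $(5,5)$ on channel 4, so it is accepted.

The accepted equations for the fourth channel are $(\sigma-1)\hat w_4=(1,2)$ and $\sigma\hat w_4=(2,4)$. They give the true signal $\hat w_4=(1,2,4)$.

## VII. Conclusion

For fixed attacked channels, one exact persistently exciting trajectory, and a window longer than twice the order, noise-free reconstruction at the optimal redundancy threshold costs an exponential factor only in the number of inputs. For controllable systems and sufficiently long windows, the method tolerates online noise. For known strictly proper plants under sensor attacks, it gives a finite-memory controller whose gain is bounded in terms of the best attainable gain, the number of inputs, and the loss in decay rate.

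Several questions remain. Our lower bound $2^{m-3}$ concerns consistency tests only. We have not shown that the noise gain of an efficient method must have an exponent growing with $m$. Noisy offline data and attacks that move between channels are not covered.
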